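# Max-Min Multi-Objective Reinforcement Learning with Many Objectives: The Optimal Number of Policy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many policy evaluations are needed to solve max-min multi-objective reinforcement learning with many objectives. An evaluation returns one scalar action-value function and the return vector of a policy, which is what one primal-dual iteration uses. We give a deterministic algorithm whose last iterate is an $\epsilon$-optimal stationary policy for the unregularized problem. With $K$ objectives, action set $A$ and discount factor $\gamma$, it makes

$$\tilde O\big(\log(K|A|)\,(1-\gamma)^{-7/3}\,\epsilon^{-2/3}\big)$$

evaluations. The bound does not depend on the number of states, needs no coverage assumption, and tolerates inverse-polynomial evaluation errors. Earlier bounds grow at least linearly in $1/\epsilon$ or in $K$. We also prove that every randomized algorithm needs $\tilde\Omega(\epsilon^{-2/3})$ evaluations, so the exponent is optimal. The upper bound extends to constrained Markov decision processes without Slater's condition.

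## 1 Introduction

Reinforcement learning (RL) often serves several parties at once, such as the lanes of an intersection or the users of a network. Multi-objective RL (MORL) gives each party its own reward. When fairness matters, a standard goal is to maximize the smallest of the $K$ expected returns [2, 18]. We call this **max-min MORL**. Since $K$ counts users or groups, it can be very large.

Byeon et al. [1] treat the problem as a zero-sum game between a learner, who chooses a policy, and an adversary, who weights the objectives. Their algorithm ERAM uses one policy evaluation per iteration, and its last iterate converges to an entropy-regularized equilibrium. Their theorem needs the product of the two regularization coefficients to be at least of order $K/(1-\gamma)^4$. The coefficients therefore cannot both be small, and the cost of finding a nearly max-min optimal policy is left open.

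Two families of methods give partial answers. Optimistic and accelerated methods need about $1/\epsilon$ evaluations [3, 4]. Cutting-plane methods need about $K$ evaluations, up to logarithmic factors [5].

In this paper, we show that for a fixed discount factor and many objectives, the answer is $\epsilon^{-2/3}$, up to logarithmic factors. Our contributions are the following.

- We propose an algorithm in which both players are regularized toward past iterates at lags $1,2,4,\ldots$. It returns a single stationary policy after $\tilde O(\epsilon^{-2/3})$ evaluations, with logarithmic dependence on $K$ (Theorem 4.1).
- We show that the curvature of the soft optimal value along the entire run is described by one matrix of small trace. The algorithm learns this matrix from return vectors and never computes a Hessian.
- We prove a matching lower bound for randomized algorithms (Theorem 4.2).

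The closest earlier results concern matrix games, which are the one-state case [8, 9, 10]. Section 5 explains which ideas we take from them and what changes when the dynamics are unknown.

## 2 Background

**Multi-objective Markov decision process.** A MOMDP is a tuple $\langle S,A,P,\mu,\mathbf r,\gamma\rangle$ with finite $S$ and $A$, initial distribution $\mu$ and reward $\mathbf r:S\times A\to[0,1]^K$. We assume $K,|A|\ge2$ and put

$$h=\frac1{1-\gamma},\qquad L=4h^2,\qquad B=\log(K|A|).$$

A stationary policy $\pi$ has normalized occupancy measure $d^\pi$ and normalized return vector

$$v^\pi=(1-\gamma)\,\mathbb E_{\mu,\pi}\sum_{i\ge0}\gamma^i\mathbf r(s_i,a_i)\in[0,1]^K.$$

For $w\in\mathbb R^K$ and $\tau\ge0$, let $V^\pi_{w,\tau}(s)$ be the expected discounted sum of $\langle w,\mathbf r\rangle-\tau\log\pi$ from $s$. Let $Q^\pi_{w,\tau}=\langle w,\mathbf r\rangle+\gamma PV^\pi_{w,\tau}$. We write $H(w)$ for the entropy of $w$ in the simplex $\Delta^K$, and $|\cdot|$ for the Euclidean norm. Also, $\|p\|_M^2=p^\top Mp$.

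**Max-min MORL.** Let $\mathrm{OPT}=\max_\pi\min_kv_k^\pi$. For $\epsilon\in(0,1)$, a policy is $\epsilon$-optimal if $\min_kv^\pi_k\ge\mathrm{OPT}-\epsilon$.

**Policy evaluation.** The algorithm does not know $P$, $\mu$ or $\mathbf r$. One *evaluation* takes $(\pi,w,\tau)$ and returns

$$Q^\pi_{w,\tau},\qquad V^\pi_{w,\tau}(\mu),\qquad v^\pi .$$

It has accuracy $\delta$ if every entry is within $\delta$ of its true value. This supplies one iteration of ERAM. It takes two linear solves whatever $K$ is, one for $Q^\pi_{w,\tau}$ and one for $d^\pi$.

**Soft optimal policies.** For $u\in\mathbb R^K$, let $\pi_u$ be the soft optimal policy for reward $\langle u,\mathbf r\rangle$ and $\tau=1$. Define

$$g(u)=(1-\gamma)V^{\pi_u}_{u,1}(\mu),\qquad \mathcal D(\pi\|\pi')=\mathbb E_{s\sim d^\pi}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).$$

The function $g$ is smooth and convex, and

$$\nabla g(u)=v^{\pi_u},\qquad g(u)-(1-\gamma)V^\pi_{u,1}(\mu)=\mathcal D(\pi\|\pi_u). \tag{1}$$

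These facts are standard [16, 17]. Appendix B recalls their derivation.

## 3 The Proposed Method

### 3.1 The game in $2K$ coordinates

A point $\theta=(u,\phi)\in\mathbb R^{2K}$ represents the policy $\pi_u$ and the weight $w=\operatorname{softmax}(\phi)$. With $v=v^{\pi_u}$, put

$$\Psi(\theta)=g(u)+\log\sum_ke^{\phi_k},\qquad z(\theta)=\nabla\Psi(\theta)=(v,w),\qquad G(\theta)=(w,-v).$$

We use the norm $\|\theta\|=\|u\|_1+\|\phi\|_\infty$. By (1), the divergence between two strategy pairs is

$$D(\theta\|\theta'):=\mathcal D(\pi_u\|\pi_{u'})+\mathrm{KL}(w\|w')=\Psi(\theta')-\Psi(\theta)-\langle z(\theta),\theta'-\theta\rangle. \tag{2}$$

All our updates solve equations of the form

$$\theta=c+\lambda G(\theta),\qquad c=(c_u,c_\phi),\quad\lambda>0. \tag{3}$$

The *residual* of $\theta$ is $\|\theta-c-\lambda G(\theta)\|$. Equation (3) has exactly one solution, because it is the optimality condition of the strictly convex problem

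$$\min_{w\in\Delta^K}\ g(c_u+\lambda w)-\langle c_\phi,w\rangle-H(w). \tag{4}$$

For $c=0$ and $\lambda=1/\tau$, the solution is the regularized equilibrium of [1] with both coefficients equal to $\tau$.

### 3.2 Regularization with dyadic lags

Let $N=2^J$ be the least power of two with $N\ge2B(L/\epsilon)^{2/3}$. Set

$$\eta=(L^2\epsilon)^{-1/3},\qquad T=10NJ^2,\qquad \rho=\frac1{10^4J\eta L},\qquad \Lambda=1+30NJ^3 .$$

These choices give

$$J\ge3,\qquad 2B\eta^2L^2\le N,\qquad \frac1{\eta N}\le\frac{\epsilon}{2B},\qquad \frac L\epsilon\le N^{3/2}. \tag{5}$$

Starting from $\theta_t=0$ for $t\le0$, we approximately solve

$$\theta_t=c_t+\eta G(\theta_t),\qquad c_t=\sum_{j=0}^{J-1}2^{-j-1}\theta_{t-2^j},\qquad t=1,\ldots,T. \tag{6}$$

For the adversary, this reads

$$w_t=\operatorname{softmax}\Big(\sum_j2^{-j-1}\log w_{t-2^j}-\eta v_t\Big).$$

It differs from the ERAM update in using several lags and in being implicit. The lags bound the movement of the iterates on every time scale at once.

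### 3.3 One curvature model for the whole run

To solve (4) with few evaluations, we need a model of the Hessian of $g$. Learning a new model at each step would be too expensive. We therefore share one model across time.

Let $\mathcal I$ be the family of dyadic intervals in $\{0,\ldots,T-1\}$ of lengths $1,2,\ldots,N$. Each $t$ lies in $J+1$ of them. Define the isometry $E_t:\mathbb R^K\to(\mathbb R^K)^{\mathcal I}$ that places $p/\sqrt{J+1}$ in the blocks containing $t$ and zero elsewhere.

The algorithm keeps a matrix $\mathbf M$ on the large space and uses $E_t^\top\mathbf ME_t$ as its model near $\theta_t$. Lemma D.2 shows that a single matrix of the form "identity plus trace $\tilde O(N)$" is a correct model at all times. Each wrong prediction brings $\mathbf M$ closer to that matrix by a constant amount, so only $\tilde O(N)$ corrections are needed.

### 3.4 The LRAM algorithm: Lag-regularized adversary for max-min MORL

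The model is accurate only locally. If step (6) moves by about $m\rho$ in the distance $\sqrt D$, we reach its solution through $\tilde O(m)$ smaller implicit steps of size $\eta/m$. The value of $m$ is unknown in advance, so **LRAM** runs the dyadic guesses side by side and keeps the appropriate one. Values and gradients of $g$ come from soft policy iteration. The pseudo-code is in Appendix A.

## 4 Theoretical Analysis

**Upper bound with exact or approximate evaluation.** Our main result concerns the unregularized problem and the last iterate.

**Theorem 4.1.** *There is an absolute constant $a$ with the following property. For every MOMDP and every $\epsilon\in(0,1)$, given evaluations of accuracy $\delta\le N^{-a}$, LRAM returns an $\epsilon$-optimal stationary softmax policy. The number of evaluations is*

$$O\Big(\frac{N\log^7N}{1-\gamma}\Big),\qquad\text{where}\quad N\le\frac{11\log(K|A|)}{(1-\gamma)^{4/3}\epsilon^{2/3}} .$$

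*Proof:* See Appendices B–E.

Neither the count nor the required accuracy depends on $|S|$, on $\mu$ or on mixing properties. The required accuracy depends on $K$ only through $\log K$.

**Lower bound.** The exponent cannot be improved, even with randomization and exact evaluations.

**Theorem 4.2.** *Let $n\ge6$, $\kappa=\sqrt{2\log(200n^2)}$ and $\epsilon\le(320\kappa n^{3/2})^{-1}$. Fix any $\gamma$. Suppose a randomized algorithm makes at most $q$ exact evaluations and returns an $\epsilon$-optimal policy with probability at least $2/3$ on every one-state MOMDP with $K=|A|=2n$. Then $q>(n-2)/4$.*

*Proof:* See Appendix F.

For small $\epsilon$, the largest admissible $n$ gives $q=\Omega(\epsilon^{-2/3}\log^{-1/3}(1/\epsilon))$. On these instances $B=O(\log(1/\epsilon))$. For fixed $\gamma$, the two theorems therefore match up to a power of $\log(1/\epsilon)$.

**Corollary 4.3.** *Let $b_2,\ldots,b_K\in[0,1]$. Suppose that maximizing $v_1^\pi$ subject to $v^\pi_k\ge b_k$ for $k\ge2$ is feasible, with optimal value $v_1^{\mathrm{opt}}$. Then $\tilde O(Bh^{7/3}\epsilon^{-2/3})$ exact evaluations suffice to find a stationary policy with $v_1^\pi\ge v_1^{\mathrm{opt}}-\epsilon$ and $v_k^\pi\ge b_k-\epsilon$ for all $k\ge2$.*

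*Proof:* See Appendix E.

## 5 Related Works

**Max-min MORL.** Park et al. [2] reduce the regularized problem to convex minimization over weights. Byeon et al. [1] introduce the regularized game that we use. Zhou et al. [3] obtain an $\tilde O(1/T)$ rate with an optimistic natural policy gradient method.

**Primal-dual methods for constrained MDPs.** Li et al. [4] obtain $\tilde O(1/\epsilon)$ complexity by dual acceleration. Gladin et al. [5] obtain linear convergence by cutting planes, at a cost proportional to the number of constraints. Ding et al. [6] prove an $\tilde O(\epsilon^{-6})$ last-iterate bound for a regularized method and a problem-dependent linear rate for an optimistic one. Lu et al. [7] sharpen the last-iterate guarantees for regularized methods. We know of no published bound for MDPs that is sublinear in $1/\epsilon$, logarithmic in $K$ and independent of $|S|$.

**Matrix games.** Karmarkar, O'Carroll and Sidford solve matrix games with $\tilde O(\epsilon^{-8/9})$ matrix-vector products [8], and later with $\tilde O(\epsilon^{-2/3})$ [9]. We take two ideas from their work. One is to correct a model only when a step exposes an error. The other is to regularize toward several earlier points, so that models can be reused across dyadic time scales.

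Their method solves model games over two explicitly known strategy sets. In an MDP, the learner's set is the occupancy polytope, which depends on the unknown dynamics. We instead model the curvature of the nonlinear function $g$ in weight space. This requires the coverage-free estimates of Lemma B.1 and the lifted matrix of Lemma D.2.

Kornowski and Shamir [10] prove lower bounds for deterministic algorithms on matrix games. Our randomized bound uses the fact that the unqueried part of a Gaussian matrix remains Gaussian, an approach due to Braverman et al. [15].

**Second-order and quasi-Newton methods.** Ball acceleration [11, 12] uses local stability of Hessians, as we do, and also produces the exponent $2/3$. There the exponent counts local subproblems. Computing a Hessian of $g$ for such a subproblem takes $K$ scalar evaluations, which is already the cost of cutting planes. Theorem 4.1 counts all evaluations. Our potential function is that of Byrd and Nocedal [13]. The view of Hessian approximation as online learning follows Jiang, Jin and Mokhtari [14].

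## 6 Conclusion

In this paper, we have shown that max-min MORL with many objectives has evaluation complexity $\tilde\Theta(\epsilon^{-2/3})$ for every fixed discount factor. The optimal exponent is attained by a single stationary policy, using the same kind of information as primal-dual methods. Appendix G lists what remains open.

## A Pseudo Codes

We use tolerances $\delta_i=N^{-a_i}$ for $i=1,2,3$. The exponents $a_1<a_2<a_3<a$ are sufficiently large absolute constants, chosen in this order. Exponents hidden in $N^{O(1)}$ are absolute and do not depend on these choices. By (5), each of $L,B,T,\Lambda,\eta^{\pm1},\rho^{-1}$ and $\epsilon^{-1}$ is at most $N^{O(1)}$.

A *planner call* at $u$ returns a policy, an estimate of $g(u)$, and an estimate $\tilde v(u)\in[0,1]^K$ of $\nabla g(u)$. Both estimates, and the true return vector of the policy, are within $\delta_3$ of their targets in every entry. Lemma B.2 implements this call. We write $\tilde G(\theta)=(w,-\tilde v(u))$, and use $\tilde\nabla$ for gradients computed from $\tilde v$.

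**Algorithm 1: LRAM.** Set $\theta_t=0$ for $t\le0$. Set $\mathbf M_m=I$ for each $m\in\{1,2,4,\ldots,N^{10}\}$. For $t=1,\ldots,T$:

1. Form $c_t$ by (6). Run Step$(m)$ for all $m$ in rotation, one planner call at a time. Let $\theta_t$ be the first output that passes the test $\|\theta-c_t-\eta\tilde G(\theta)\|\le\delta_1/2$.
2. Use (2) to compute an estimate $\hat\Delta$ of $D(\theta_t\|\theta_{t-1})$. Let $m_t$ be the least $m$ with $m^2\rho^2\ge2\hat\Delta+\rho^2$.
3. Finish Step$(m_t)$ and keep its changes to $\mathbf M_{m_t}$. Abandon the other runs and undo the changes they made in this step.

Return the planner's policy at $u_T$.

**Algorithm 2: Step$(m)$.** Set $\theta^0=\theta_{t-1}$ and $n=\lceil m\log(1/\delta_2)\rceil$. For $i=0,\ldots,n-1$, set

$$\theta^{i+1}=\mathrm{Solve}\big((1-\tfrac1m)\theta^i+\tfrac1mc_t,\ \eta/m,\ \theta^i\big).$$

Output $c_t+\eta\tilde G(\theta^n)$.

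**Algorithm 3: Solve$(c,\lambda,\theta^\circ)$.** Here $\mathbf M=\mathbf M_m$ and $E=E_{t-1}$. Maxima, square roots and the product $\odot$ act entrywise.

1. Set
$$\bar w=\max\{4w^\circ,\ 2\operatorname{softmax}(c_\phi-\lambda\tilde v(u^\circ))\},$$
$$\mathcal W=\{w\in\Delta^K:\ w\le\bar w,\ \|w-w^\circ\|_1\le3m\rho\}.$$
2. Use coordinates $x$ given by $w=\sqrt{\bar w}\odot x$. Define
$$f(x)=g(c_u+\lambda w)+\tfrac12|x|^2,\qquad \chi(x)=-H(w)-\langle c_\phi,w\rangle-\tfrac12|x|^2,$$
with $\chi=+\infty$ outside $\mathcal W$. Start at the point $x$ representing $w^\circ$.
3. Put $M=E^\top\mathbf ME$ and $x'=x+p$, where
$$p=\arg\min_p\ \langle\tilde\nabla f(x),p\rangle+\tfrac12\|p\|_M^2+\chi(x+p).$$
4. If $|p|\le\delta_2$, return $c+\lambda\big(w',-\tilde v(c_u+\lambda w')\big)$, where $w'=\sqrt{\bar w}\odot x'$.
5. Put $\xi=\tilde\nabla f(x')-\tilde\nabla f(x)-Mp$. If $\|\xi\|_{M^{-1}}>\frac12\|p\|_M$, make a *correction* as follows. Define
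$$\bar p=\frac p{\|p\|_M},\quad q=\frac{M^{-1}\xi}{\|\xi\|_{M^{-1}}},\quad Z=\frac{\bar pq^\top+q\bar p^\top}2+\frac{\bar p\bar p^\top+qq^\top}{16}.$$
Replace $\mathbf M^{-1}$ by $\mathbf M^{-1}-\frac1{20}EZE^\top$. Then clip the eigenvalues of $\mathbf M$ to $[1,\Lambda]$.
6. Set $x=x'$, keep its gradient estimate, and go to line 3.

These operations are defined in every run. The set $\mathcal W$ contains $w^\circ$. The function $\chi$ is convex, since its Hessian is $\operatorname{diag}(\bar w/w)-I\succeq0$ on $\mathcal W$. A correction preserves positive definiteness because

$$\|\mathbf M^{1/2}EZE^\top\mathbf M^{1/2}\|_F\le9/8. \tag{7}$$

Any vector $(w,-v)$ with $w\in\Delta^K$ and $v\in[0,1]^K$ has norm at most $2$. The weights in (6) sum to $1-1/N$. By induction, all iterates and all exact solutions of their equations have norm at most $2\eta N$. Every planner call also has $\|u\|_1\le2\eta N$.

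## B Geometry of Soft Optimal Policies

Let $\alpha_k^\pi(s,a)\in[-h,h]$ be the ordinary, unregularized advantage function of $\pi$ for $r_k$. The soft optimal value $V_u$ and policy $\pi_u$ satisfy

$$V_u(s)=\log\sum_ae^{\langle u,\mathbf r(s,a)\rangle+\gamma PV_u(s,a)},\qquad \log\pi_u=\langle u,\mathbf r\rangle+\gamma PV_u-V_u .$$

Averaging the second identity under $d^\pi$ gives the second part of (1). The first identity and the implicit function theorem show that $V_u$ is smooth in $u$. Differentiating it shows that $\partial_kV_u$ is the value of $\pi_u$ for $r_k$. Hence $\nabla g(u)=v^{\pi_u}$ and $\partial_k\log\pi_u=\alpha_k^{\pi_u}$. The policy gradient theorem now gives

$$\nabla^2g(u)=C(u)^\top C(u),\qquad C(u)_{(s,a),k}=\sqrt{d^{\pi_u}(s,a)}\ \alpha_k^{\pi_u}(s,a). \tag{8}$$

Every column of $C(u)$ has norm at most $h\le L$.

**Lemma B.1.** *The following hold.*

*(a) For all policies, $\mathrm{KL}(d^\pi\|d^{\pi'})\le h\mathcal D(\pi\|\pi')$.*

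*(b) Every column of $C(u)-C(u')$ has norm at most $L\sqrt{\mathcal D(\pi_u\|\pi_{u'})}$.*

*(c) If $\ell\ge1$ and $\|u-u'\|_1\le1/(100L\ell)$, then for all $p$,*

$$|C(u')p|\le1.02\,|C(u)p|+Le^{-\ell}\|p\|_1.$$

*Proof.* (a) Stop a trajectory at an independent time that equals $i$ with probability $(1-\gamma)\gamma^i$. By the chain rule, the two stopped trajectory laws have divergence $h\mathcal D(\pi\|\pi')$. Their last state-action pairs have laws $d^\pi$ and $d^{\pi'}$. Apply data processing.

For (b) and (c) we first prove a perturbation bound. Write $\|\cdot\|_\pi$ for the $L^2(d^\pi)$ seminorm. The flow equations give $\gamma\sum_{s,a}d^\pi(s,a)P(s'|s,a)\le d^\pi(s')$. By Jensen's inequality, $\|\gamma PF\|_\pi\le\sqrt\gamma\|F\|_\pi$ for every state function $F$. Thus $(I-\gamma P^\pi)^{-1}$ has norm at most $(1-\sqrt\gamma)^{-1}\le2h$.

For any scalar reward, the ordinary values and advantages satisfy

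$$V^\pi-V^{\pi'}=(I-\gamma P^\pi)^{-1}b,\qquad b(s)=\sum_a(\pi-\pi')(a|s)\,\alpha^{\pi'}(s,a).$$

Also $\alpha^\pi-\alpha^{\pi'}=\gamma P(V^\pi-V^{\pi'})-(V^\pi-V^{\pi'})$. Therefore

$$\|\alpha^\pi-\alpha^{\pi'}\|_\pi\le4h\|b\|_\pi. \tag{9}$$

From now on, $\pi=\pi_u$, $\pi'=\pi_{u'}$ and $\mathcal D=\mathcal D(\pi\|\pi')$.

(b) For the reward $r_k$, the advantages at a state lie in an interval of length $h$. Pinsker's inequality gives $\|b\|_\pi\le h\sqrt{\mathcal D/2}$. Squared Hellinger distance is at most KL divergence, so (a) gives $|\sqrt{d^\pi}-\sqrt{d^{\pi'}}|\le\sqrt{h\mathcal D}$. By (9), the two columns differ by at most

$$4h^2\sqrt{\mathcal D/2}+h\sqrt{h\mathcal D}\le L\sqrt{\mathcal D}.$$

(c) Use the reward $\langle p,\mathbf r\rangle$, so that $|C(u)p|=\|\alpha^\pi\|_\pi$. Since $|\partial_k\log\pi_u|\le h$, we have

$$\|\log\pi-\log\pi'\|_\infty\le\beta:=\frac1{400h\ell}.$$

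Apply (9) with the policies exchanged. Because $|\pi'-\pi|\le(e^\beta-1)\pi'$,

$$\|\alpha^{\pi'}\|_{\pi'}\le\big(1+4h(e^\beta-1)\big)\|\alpha^\pi\|_{\pi'}\le1.011\|\alpha^\pi\|_{\pi'}.$$

During the first $\lceil2h\ell\rceil\le3h\ell$ time steps, trajectory probabilities differ by a factor of at most $e^{3/400}$. Later times carry occupancy mass at most $e^{-2\ell}$. Hence

$$\|\alpha^\pi\|_{\pi'}\le e^{3/800}\|\alpha^\pi\|_\pi+e^{-\ell}h\|p\|_1.$$

Combining the last two displays proves (c). ∎

Equation (8), part (a) and Pinsker's inequality also give

$$\|G(\theta)-G(\theta')\|\le L\min\big\{\|\theta-\theta'\|,\ \sqrt{D(\theta\|\theta')}\big\}. \tag{10}$$

Here we used that softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$.

**Lemma B.2.** *A planner call with $\|u\|_1\le2\eta N$ takes $O(hJ)$ evaluations.*

*Proof.* Start from the uniform policy and repeat $\pi'(\cdot|s)=\operatorname{softmax}\hat Q^\pi_{u,1}(s,\cdot)$, where $\hat Q$ is the returned estimate. Write $V^\pi=V^\pi_{u,1}$. Let $\mathcal T$ and $\mathcal T^{\pi'}$ be the soft optimality and evaluation operators. Then

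$$\mathcal T^{\pi'}V^\pi\ge\mathcal TV^\pi-2\delta\ge V^\pi-2\delta.$$

Iterating $\mathcal T^{\pi'}$ gives $V^{\pi'}\ge V^\pi-2h\delta$. Applying it once more gives $V^{\pi'}\ge\mathcal TV^\pi-2h\delta$. So

$$\|V_u-V^{\pi'}\|_\infty\le\gamma\|V_u-V^\pi\|_\infty+2h\delta.$$

The initial error is $N^{O(1)}$. If $a$ is large enough, the error is at most $\delta_3^2/4$ after $O(hJ)$ iterations. By (1), Lemma B.1(a) and Pinsker's inequality, the resulting policy has $\|v^\pi-\nabla g(u)\|_\infty\le\delta_3/2$. One more evaluation supplies both estimates. We clip the return estimate to $[0,1]^K$. ∎

## C Analysis of One Implicit Step

**Lemma C.1.** *Suppose $p_j\ge0$, $\sum_jp_j\le1$ and*

$$\theta-\theta^\star=\sum_jp_j(\theta_j-\theta^\star)+\lambda\big(G(\theta)-G(\theta^\star)\big)+e.$$

*Then*

$$D(\theta^\star\|\theta)+\sum_jp_jD(\theta\|\theta_j)\le\sum_jp_jD(\theta^\star\|\theta_j)+2\|e\|.$$

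*Proof.* Add $\theta^\star$ as one more center, so that the weights sum to one. Take the inner product of the hypothesis with $z(\theta)-z(\theta^\star)$. The term containing $G$ vanishes by skew symmetry, and the term containing $e$ is at most $2\|e\|$. By (2),

$$\langle\theta-\theta_j,z(\theta)-z(\theta^\star)\rangle=D(\theta^\star\|\theta)+D(\theta\|\theta_j)-D(\theta^\star\|\theta_j).$$

Sum these identities and drop the nonnegative term from the added center. ∎

Fix a step $t$. Let $\theta^\star$ be the exact solution of (6), and put $\Delta=D(\theta^\star\|\theta_{t-1})$. Call $m$ *valid* if $2\Delta\le m^2\rho^2$. Define

$$\Gamma_t=2\eta\,C(u_t)\operatorname{diag}\sqrt{w_t},\qquad R=I+\Gamma_{t-1}^\top\Gamma_{t-1}/m^2 .$$

Since $\|\Gamma_{t-1}\|_F^2\le4\eta^2L^2\le2N$, we have $I\preceq R\preceq\Lambda I$.

In the next two lemmas, $m$ is valid. We consider one call of Solve within Step$(m)$, and assume that its starting point satisfies

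$$D(\theta^\star\|\theta^\circ)\le m^2\rho^2. \tag{11}$$

Let $\hat\theta$ be the exact solution of (3) for this call.

**Lemma C.2.** *We have $\hat w\in\mathcal W$ and $\|\bar w\|_1\le8$. Throughout $\mathcal W$,*

$$\tfrac78R\preceq\nabla^2f\preceq\tfrac98R.$$

*Proof.* Put $\sigma=m\rho$, so that $\lambda L\sigma=10^{-4}/J$. We have

$$\hat\theta-\theta^\star=(1-\tfrac1m)(\theta^\circ-\theta^\star)+\lambda\big(G(\hat\theta)-G(\theta^\star)\big). \tag{12}$$

Lemma C.1 gives $D(\theta^\star\|\hat\theta)\le\sigma^2$. The same bound holds for $\theta^\circ$ and $\theta_{t-1}$. Compare any two of these three points through $\theta^\star$. This gives

$$|\sqrt w-\sqrt{w'}|\le2\sigma,\qquad\|w-w'\|_1\le3\sigma,\qquad\|v-v'\|_\infty\le2L\sigma.$$

By Lemma B.1(b), their columns of $C$ differ by at most $2L\sigma$.

The logits of $\hat w=\operatorname{softmax}(c_\phi-\lambda\hat v)$ differ from those in line 1 of Solve by at most $2\lambda L\sigma+\lambda\delta_3\le0.01$. The two softmax vectors are therefore within a factor of two in each entry. Hence

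$$\hat w\le\bar w,\qquad w^\circ\le\bar w/4\le\max\{w^\circ,\hat w\}.$$

It follows that $\hat w\in\mathcal W$, $\|\bar w\|_1\le8$ and $|\sqrt{\bar w}-2\sqrt{w_{t-1}}|\le8\sigma$.

For $w\in\mathcal W$, we have $\nabla^2f=I+Y^\top Y$, where

$$Y=\lambda C(c_u+\lambda w)\operatorname{diag}\sqrt{\bar w}.$$

Let $\hat Y$ be this matrix at $\hat w$, and let $Y_0=\Gamma_{t-1}/m$. The estimates above give

$$\|\hat Y-Y_0\|_F\le\lambda(8L\sigma+4L\sigma)\le0.0004.$$

For every $w\in\mathcal W$,

$$\|\lambda(w-\hat w)\|_1\le6\lambda\sigma\le\frac1{1000LJ}.$$

So Lemma B.1(c) applies in both directions with $\ell=10J$. Its additive term is at most $\lambda Le^{-10J}\sqrt8\,|p|\le10^{-4}|p|$. We obtain

$$|Yp|\le1.02|Y_0p|+0.001|p|,\qquad|Y_0p|\le1.02|Yp|+0.001|p|.$$

The norms defined by $I+Y^\top Y$ and by $R$ are thus within a factor $1.03$ of each other. Squaring proves the claim. ∎

Let $\mathbf R$ be any matrix satisfying

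$$I\preceq\mathbf R\preceq\Lambda I,\qquad E^\top\mathbf RE=R. \tag{13}$$

Define the nonnegative potential

$$\Phi_{\mathbf R}(\mathbf M)=\operatorname{tr}(\mathbf M^{-1}\mathbf R-I)-\log\det(\mathbf M^{-1}\mathbf R).$$

**Lemma C.3.** *Each correction decreases $\Phi_{\mathbf R}$ by at least $1/400$, for every $\mathbf R$ satisfying (13). The call terminates and returns a point with residual $N^{O(1)}\delta_2$. If it makes $k$ corrections, it uses $O((k+1)J)$ planner calls.*

*Proof.* Each estimate of $\nabla f$ has Euclidean error at most $\sqrt8\lambda\delta_3\le\delta_2/8$. Also $I\preceq M\preceq\Lambda I$.

*Decrease of the potential.* Let $\Sigma$ be the average of $\nabla^2f$ over the segment from $x$ to $x'$. At a correction, $|p|>\delta_2$. So $\xi$ differs from $(\Sigma-M)p$ by at most $\|p\|_M/4$. Since $|q|\le\|q\|_M=1$, the test in line 5 gives

$$q^\top(\Sigma-M)\bar p\ge\tfrac14.$$

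By Lemma C.2,

$$q^\top\Sigma\bar p\le q^\top R\bar p+\tfrac18\|q\|_R\|\bar p\|_R\le\operatorname{tr}(ZR).$$

Moreover, $\operatorname{tr}(ZM)=q^\top M\bar p+\frac18$. Thus $\operatorname{tr}(Z(R-M))\ge\frac18$.

Now use (7) and the bound $-\log(1-s)\le s+s^2$ for $|s|\le\frac12$. Before clipping, the potential changes by at most

$$-\frac1{20}\operatorname{tr}(Z(R-M))+\frac1{400}\cdot\frac{81}{64}\le-\frac1{400}.$$

In an eigenbasis $(e_i)$ of $\mathbf M$ with eigenvalues $\zeta_i$, the potential is a constant plus

$$\sum_i\big(e_i^\top\mathbf Re_i/\zeta_i+\log\zeta_i\big).$$

Each term decreases as $\zeta_i$ moves toward $e_i^\top\mathbf Re_i\in[1,\Lambda]$. Clipping therefore cannot increase the potential.

The matrix $I+E(R-I)E^\top$ satisfies (13), so there are finitely many corrections.

*Number of iterations.* Optimality in line 3 says

$$-\tilde\nabla f(x)-Mp\in\partial\chi(x'). \tag{14}$$

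Suppose that no correction is made, and let $p'$ be the next step. Monotonicity of $\partial\chi$ gives $\langle-\xi-Mp',p'\rangle\ge0$. Hence

$$\|p'\|_M\le\|\xi\|_{M^{-1}}\le\tfrac12\|p\|_M.$$

On $\mathcal W$ we have $|x|^2=\sum_kw_k^2/\bar w_k\le1$, so $\|p\|_M\le2\sqrt\Lambda$ always. A correction or termination must therefore occur within $O(\log(\Lambda/\delta_2))=O(J)$ iterations.

*Accuracy.* At termination, (14) gives a subgradient of $f+\chi$ at $x'$ of norm at most $4\Lambda\delta_2$. This function is $1$-strongly convex and equals the objective (4) on $\mathcal W$. Its minimizer represents $\hat w$. Hence $\|w'-\hat w\|_1\le12\Lambda\delta_2$. By (10), the output is within $N^{O(1)}\delta_2$ of $\hat\theta$, and its residual is $N^{O(1)}\delta_2$. ∎

**Lemma C.4.** *For valid $m$, every call in Step$(m)$ satisfies (11), and the output of Step$(m)$ passes the test in Algorithm 1. Each step of Algorithm 1 terminates. Its point $\theta_t$ has residual at most $\delta_1$, its choice $m_t$ is valid, and*

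$$m_t=O\big(1+\sqrt{D(\theta_t\|\theta_{t-1})}/\rho\big).$$

*Proof.* Let $m$ be valid. The output of Solve satisfies (12) up to its residual. By induction, Lemmas C.1 and C.3 give

$$D(\theta^\star\|\theta^i)\le(1-\tfrac1m)^i\Delta+mN^{O(1)}\delta_2\le m^2\rho^2.$$

This maintains (11). Also

$$\Delta\le\langle\theta^\star-\theta_{t-1},z(\theta^\star)-z(\theta_{t-1})\rangle\le8\eta N.$$

So $D(\theta^\star\|\theta^n)\le N^{O(1)}\delta_2$. By (10), the output of Step$(m)$ has residual $N^{O(1)}\sqrt{\delta_2}$ and passes the test.

By (5), $m=N^{10}$ satisfies $m^2\rho^2\ge16\eta N+2\rho^2$. It is therefore valid, and some output is accepted. The accepted point has residual at most $\delta_1/2+\eta\delta_3\le\delta_1$.

Lemma C.1 with no centers gives $D(\theta^\star\|\theta_t)\le2\delta_1$. Then (10) gives

$$\|\theta_t-\theta^\star\|\le\delta_1+\eta L\sqrt{2\delta_1}.$$

By (2) and (10), $D(\cdot\|\theta_{t-1})$ is $N^{O(1)}$-Lipschitz on the ball of radius $2\eta N$. So $\hat\Delta$ is within $\rho^2/2$ of both $\Delta$ and $D(\theta_t\|\theta_{t-1})$. It follows that $m_t$ exists, is valid and satisfies the stated bound. ∎

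## D Analysis of the Lagged Updates

Let $\theta^{\mathrm{eq}}$ solve $\theta^{\mathrm{eq}}=\eta NG(\theta^{\mathrm{eq}})$. Put $D_t=D(\theta^{\mathrm{eq}}\|\theta_t)$ and $p_j=2^{-j-1}$.

**Lemma D.1.** *For all $t\le T$, we have $D_t\le Be^{-t/(NJ)}+2N\delta_1$. Moreover,*

$$\sum_{j=0}^{J-1}p_j\sum_{t=1}^TD(\theta_t\|\theta_{t-2^j})\le JB. \tag{15}$$

*Proof.* The point $0$ represents the uniform policy and the uniform weight. So $D_t\le B$ for $t\le0$. Since $\sum_jp_j=1-1/N$, the point $\theta^{\mathrm{eq}}$ is a fixed point of (6). Lemma C.1 gives

$$D_t+\sum_jp_jD(\theta_t\|\theta_{t-2^j})\le\sum_jp_jD_{t-2^j}+2\delta_1. \tag{16}$$

The first claim follows by induction, because

$$\sum_jp_je^{2^j/(NJ)}\le\sum_jp_j\Big(1+\frac{2^{j+1}}{NJ}\Big)=1.$$

For the second claim, sum (16) over $t$. On the right, each $D_t$ with $t\ge1$ has total coefficient at most one. The terms with $t\le0$ contribute at most $B\sum_jp_j2^j=JB/2$. Finally, $2T\delta_1\le JB/2$. ∎

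**Lemma D.2.** *There is a matrix $\mathbf X$ with $\|\mathbf X\|_F^2\le30NJ^3$ and $\mathbf XE_t=\Gamma_t$ for all $0\le t<T$.*

*Proof.* Lemma B.1(b) and the Hellinger bound give

$$\|\Gamma_t-\Gamma_{t'}\|_F^2\le8\eta^2L^2D(\theta_t\|\theta_{t'}).$$

For an interval $I\in\mathcal I$, let $\Gamma_I$ be the average of $\Gamma_t$ over $I$. If $I$ has length $N$, put $X_I=\Gamma_I$. Otherwise put $X_I=\Gamma_I-\Gamma_{\mathrm{parent}(I)}$. Let $\mathbf X$ be the row of blocks $\sqrt{J+1}\,X_I$. Telescoping gives $\mathbf XE_t=\Gamma_t$.

Let $I$ and $I'$ be siblings of length $2^j$, with $I'$ the later one. By Jensen's inequality,

$$\|X_I\|_F^2+\|X_{I'}\|_F^2=\tfrac12\|\Gamma_{I'}-\Gamma_I\|_F^2\le p_j\sum_{t\in I'}\|\Gamma_t-\Gamma_{t-2^j}\|_F^2.$$

By (15) and (5), all sibling pairs together contribute at most $8\eta^2L^2JB\le4NJ$. The $10J^2$ intervals of length $N$ contribute at most $2N$ each. Since $J\ge3$,

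$$\|\mathbf X\|_F^2\le(J+1)(4NJ+20NJ^2)\le30NJ^3.\qquad∎$$

## E Proofs of Theorem 4.1 and Corollary 4.3

**Accuracy.** Let $\tau=1/(\eta N)$ and write $z(\theta^{\mathrm{eq}})=(v^{\mathrm{eq}},w^{\mathrm{eq}})$. The weight $w^{\mathrm{eq}}$ minimizes $\langle w,v^{\mathrm{eq}}\rangle-\tau H(w)$. The equilibrium policy is soft optimal for $w^{\mathrm{eq}}$ with coefficient $\tau$. Therefore

$$\min_kv_k^{\mathrm{eq}}\ge\langle w^{\mathrm{eq}},v^{\mathrm{eq}}\rangle-\tau\log K\ge\max_\pi\langle w^{\mathrm{eq}},v^\pi\rangle-\tau B\ge\mathrm{OPT}-\epsilon/2.$$

Lemma D.1 gives $D_T\le Be^{-10J}+2N\delta_1\le N^{-5}$. By (10) and (5), the return vector of $\pi_{u_T}$ is within $\epsilon/4$ of $v^{\mathrm{eq}}$ in every entry. The planner adds at most $\delta_3\le\epsilon/4$. The output is thus $\epsilon$-optimal.

**Number of corrections.** By Lemma C.4, the algorithm terminates. Fix its completed run and take $\mathbf X$ from Lemma D.2. The matrix

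$$\mathbf R_m=I+\mathbf X^\top\mathbf X/m^2$$

satisfies (13) at every step. It depends on the whole run, which is allowed because Lemma C.3 holds for all matrices satisfying (13).

Only valid runs keep their corrections. Initially,

$$\Phi_{\mathbf R_m}(I)\le\operatorname{tr}(\mathbf R_m-I)\le30NJ^3/m^2.$$

Summing over $m$, the kept runs make $O(NJ^3)$ corrections in total.

**Number of evaluations.** By Lemma C.4, the Cauchy–Schwarz inequality and the $j=0$ term of (15),

$$\sum_tm_t=O\big(T+\rho^{-1}\sqrt{TJB}\big)=O(NJ^3).$$

The kept runs therefore call Solve $O(NJ^4)$ times. By Lemma C.3, they make $O(NJ^5)$ planner calls.

At each step, the rotation stops no later than the time at which the kept run would finish and pass its test. There are $O(J)$ runs, so all runs together make $O(NJ^6)$ planner calls. Lemma B.2 gives $O(hNJ^7)$ evaluations. Finally, $N\le4B(L/\epsilon)^{2/3}\le11Bh^{4/3}\epsilon^{-2/3}$. This proves Theorem 4.1. ∎

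**Proof of Corollary 4.3.** For a trial value $b_1\in[0,1]$, apply Theorem 4.1 with accuracy $\epsilon/4$ to the rewards $(r_k-b_k+1)/2$. Their evaluations follow from the original ones by scaling and adding known constants. Accept $b_1$ if the returned policy has $\min_k(v_k^\pi-b_k)\ge-\epsilon/2$.

Every $b_1\le v_1^{\mathrm{opt}}$ is accepted. Bisection maintains an accepted lower endpoint and an upper endpoint that is at least $v_1^{\mathrm{opt}}$. After $O(\log(2/\epsilon))$ trials, the endpoints differ by at most $\epsilon/2$. Return the policy for the lower endpoint. ∎

## F Proof of Theorem 4.2

Let $W$ be an $n\times n$ matrix of independent standard Gaussians. Let $\omega$ be an independent uniform unit vector, and let $\zeta$ denote a standard Gaussian scalar.

For a unit vector $y$, let $\nu$ be a unit normal to the hyperplane $W(y^\perp)$. The vector $W^{-\top}y$ is parallel to $\nu$ and has inner product one with $Wy$. Hence

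$$|W^{-\top}y|=1/|\langle\nu,Wy\rangle|. \tag{17}$$

For fixed $y$, this has the law of $1/|\zeta|$. So does $|W^{-1}\omega|$.

**Lemma F.1.** *An algorithm is given $\omega$ and makes at most $n/2$ adaptive products with $W$ or $W^\top$. It outputs a vector $x$ whose product $Wx$ it has queried, with $|x|\le R_0$ for a fixed finite $R_0$. Then for every $s>0$,*

$$\Pr(|Wx-\omega|\le s)\le4\sqrt n\,s.$$

*Proof.* Let $\mathcal F$ contain $\omega$, the algorithm's randomness and all answers. Let $U$ and $V$ be the spans of the vectors multiplied by $W^\top$ and by $W$, respectively. Each query is a linear measurement chosen from earlier answers. By induction, conditionally on $\mathcal F$, the matrix $W$ has the law of

$$\Pi_UW+\Pi_{U^\perp}W\Pi_V+\Pi_{U^\perp}W'\Pi_{V^\perp}.$$

Here $\Pi$ denotes orthogonal projection, the first two terms are known, and $W'$ is a fresh Gaussian matrix.

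The known subspace $\mathcal N=(V+W^\top U)^\perp$ has dimension at least $n/2$. For a unit $y\in\mathcal N$, the vector $Wy$ is conditionally a centered Gaussian with covariance $\Pi_{U^\perp}$. It is conditionally independent of the restriction of $W$ to $y^\perp$. By (17), for every $b>0$,

$$\Pr(|W^{-\top}y|\ge b\mid\mathcal F)\ge p_b:=\Pr(|\zeta|\le1/b).$$

Now draw $y$ uniformly from the whole unit sphere, independently of everything else. Let $\mathcal B$ be the event $|W^{-\top}y|\ge b$, so that $\Pr(\mathcal B)=p_b$.

Write $y=y_1+y_2$ with $y_1\in\mathcal N$ and $y_2\perp\mathcal N$. The vectors $y_1\pm y_2$ have the same conditional law. At least one of their images under $W^{-\top}$ is as long as $W^{-\top}y_1$. Thus

$$\Pr(\mathcal B\mid\mathcal F)\ge\tfrac12\Pr\big(|\zeta|\le|y_1|/b\mid\mathcal F\big)\ge\tfrac12p_b\,\mathbb E[\,|y_1|\mid\mathcal F]\ge p_b/4.$$

The second inequality uses concavity of the distribution function of $|\zeta|$. The third uses $|y_1|\ge|y_1|^2$ and $\dim\mathcal N\ge n/2$.

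The event $\mathcal E=\{|Wx-\omega|\le s\}$ belongs to $\mathcal F$. Hence $\Pr(\mathcal E\cap\mathcal B)\ge\Pr(\mathcal E)p_b/4$.

On $\mathcal B$, the unit vector $\nu=W^{-\top}y/|W^{-\top}y|$ satisfies $|W^\top\nu|\le1/b$. On $\mathcal E\cap\mathcal B$, we therefore have $|\langle\nu,\omega\rangle|\le s+R_0/b$. Both $\nu$ and $\mathcal B$ are determined by $(W,y)$, which is independent of $\omega$. A coordinate of $\omega$ has density at most $\sqrt n/2$. So

$$\Pr(\mathcal E\cap\mathcal B)\le p_b\sqrt n\,(s+R_0/b).$$

Compare the two bounds and let $b\to\infty$. ∎

**The hard instance.** Put $\beta=1/(10\sqrt n)$. Take one state, actions $(j,\varsigma)$ and objectives $(k,\sigma)$, where $j,k\in\{1,\ldots,n\}$ and $\varsigma,\sigma\in\{\pm1\}$. Define

$$r_{(k,\sigma)}(j,\varsigma)=\frac12+\frac{\sigma}{4\kappa}\big(\varsigma W_{kj}-\beta\omega_k\big).$$

A policy determines a vector $x$ by $x_j=\pi(j,+1)-\pi(j,-1)$. These vectors fill the unit $\ell_1$ ball, and

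$$\min_{k,\sigma}v^\pi_{(k,\sigma)}=\frac12-\frac{\|Wx-\beta\omega\|_\infty}{4\kappa}.$$

With probability at least $0.99$, all entries of $W$ have absolute value at most $\kappa$, and then all rewards lie in $[0,1]$. With probability at least $0.92$, we have $|W^{-1}\omega|\le10$. In that case $\|\beta W^{-1}\omega\|_1\le1$, so $\mathrm{OPT}=1/2$.

Given $\omega$, an evaluation can be simulated with one product with $W$ and one with $W^\top$. Run the algorithm for at most $q$ evaluations. If the instance has rewards outside $[0,1]$ and the algorithm gives no output, use an arbitrary policy. Query $Wx$ for the final policy.

Suppose $q\le(n-2)/4$. Then at most $n/2$ products were used. With probability at least $\frac23\cdot0.91>\frac12$, the output satisfies $\|Wx-\beta\omega\|_\infty\le4\kappa\epsilon$, and hence

$$|W(x/\beta)-\omega|\le40\kappa n\epsilon.$$

Lemma F.1, with $R_0=1/\beta$, bounds the probability of this event by $160\kappa n^{3/2}\epsilon\le\frac12$. This is a contradiction. ∎

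## G Limitations

The exponent of $\epsilon$ is optimal. We do not claim that the exponent of $1/(1-\gamma)$ or the logarithmic factors are.

We count evaluations only. Between planner calls, LRAM solves convex programs and performs matrix operations in exact arithmetic. Their sizes are polynomial in $K$ and $N$ and independent of $|S|$. Unlike ERAM, the algorithm has nested loops and large constants, and we report no experiments. The accuracy it requires does not lead to an improved sample complexity.

The lower bound concerns evaluations that return one scalar action-value function. It does not apply if all $K$ action-value functions are supplied at unit cost.
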